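# How far reparametrization can improve auxiliary mixture samplers for state space models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auxiliary mixture samplers for the stochastic volatility and stochastic conditional duration models replace the observation error by a mixture of normals. Their efficiency is usually improved by reparametrizing the latent states given the mixture indicators. We determine how far this approach can go as the length $n$ of the series grows, for data drawn from the model under a continuous positive prior on a compact parameter box. Suppose that the total variation error of the approximate posterior stays bounded away from one, and that its parameter variances are $O(1/n)$. Then, with high probability, every sampler that alternates a draw of the indicators with an invariant update given the indicators has an inefficiency factor at least of order $\log n/(\log\log n)^2$, for each parameter. This covers interweaving, block-specific reparametrization, collapsing and data-dependent mixtures. We also construct a mixture with posterior error at most $n^{-3}$, for which the centered Gibbs sampler reaches any fixed effective sample size in $O\{\log n/(\log\log n)^2\}$ iterations. The order is therefore sharp, and it is attained without reparametrization.

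## 1. Introduction

Auxiliary mixture sampling is a standard way of fitting non-Gaussian state space models by Markov chain Monte Carlo (Shephard, 1994; Kim, Shephard and Chib, 1998). The error density is approximated by a mixture of normals, so that the model is linear and Gaussian given the component indicators. Ten-component mixtures are in routine use (Omori et al., 2007; Frühwirth-Schnatter and Frühwirth, 2007; Hiraki and Omori, 2026).

Much work has gone into the update of the states and parameters given the indicators. Kim, Shephard and Chib (1998) integrate out the states. Kastner and Frühwirth-Schnatter (2014) use the ancillarity-sufficiency interweaving strategy (ASIS) of Yu and Meng (2011). Tan (2023) derives working parameters (Meng and van Dyk, 1997) that are optimal for the EM algorithm in the conditionally Gaussian model. The resulting block-specific reparametrization (BSR) sampler outperforms ASIS in the applications reported there. Wang et al. (2026) extend these working parameters to time-varying parameter models.

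The mixture itself is usually chosen for accuracy alone. Gardini, Greco and Trivisano (2025) show by example that its tails can distort the posterior in Poisson models. Ma, Wu and Yang (2024) study how many components are needed to approximate a normal location mixture. Neither work quantifies the effect of accuracy on mixing.

On the theoretical side, Ascolani and Zanella (2024) prove dimension-free mixing of exact Gibbs samplers for exchangeable hierarchical models. Johndrow et al. (2019) prove slow mixing of two particular augmentations for imbalanced binary data. We know of no earlier bound that holds simultaneously over mixtures and reparametrizations.

### 1.1 Models

After a logarithmic transformation, the stochastic volatility (SV) and stochastic conditional duration (SCD) models both take the form

$$
y_t=x_t+z_t,\qquad x_{t+1}=\mu+\phi(x_t-\mu)+\sigma e_t,\qquad t\ge1,
$$

where $(x_t)$ is stationary and the $e_t$ are independent standard normals. The errors $z_t$ are independent of each other and of the states, with density

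$$
f(z)\propto e^{-U(z)},\qquad U(z)=\kappa(e^z-z).
$$

Here $\kappa=1/2$ for the SV model and $\kappa=1$ for the SCD model with exponential durations.

All of $\theta=(\theta_1,\theta_2,\theta_3)=(\mu,\sigma^2,\phi)$ is unknown. We assume throughout that the prior density is continuous and positive on a compact box $\Theta\subset\mathbb R\times(0,\infty)\times(-1,1)$ with nonempty interior, and zero elsewhere. The priors of Tan (2023), restricted to $\Theta$, are an example. Probabilities for the data $y=(y_1,\dots,y_n)$ refer to the model with $\theta$ drawn from the prior.

### 1.2 Limits on efficiency

Let

$$
\ell_n=\frac{\log n}{(\log\log n)^2}.
$$

We show that a mixture that is even roughly accurate, in the sense of Section 2, forces an inefficiency factor at least of order $\ell_n$, whatever is done given the indicators (Theorem 1). For a suitable and very accurate mixture, the centered Gibbs sampler reaches any fixed effective sample size in $O(\ell_n)$ iterations (Theorem 2).

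The rate comes from the right tail of $f$. The largest of $n$ errors is about $\log\log n$, while the largest of $n$ normals with variance $s^2$ is about $s\sqrt{2\log n}$. Hence nearly all components in use must have variance $O(1/\ell_n)$, including those in the center of the distribution. The indicators then almost determine the states, and no reparametrization can undo this.

Section 2 defines the samplers, and Sections 3 and 4 state the two bounds. All proofs are in the Supplement.

## 2. Auxiliary mixture samplers

A *mixture approximation* assigns to each time $t$ a distribution $G_t$ for an indicator $r_t$, which selects a mean $m_{r_t}$ and a variance $s_{r_t}^2\ge0$. The mixtures may have infinitely many components and may depend on $t$, $n$ and $y$. The augmented posterior is

$$
\tilde\pi(d\theta,dx,dr)\propto p(\theta)\,p(x|\theta)\,d\theta\prod_{t=1}^n \mathcal N(dx_t;\,y_t-m_{r_t},s_{r_t}^2)\,G_t(dr_t).
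$$

Given $x$, the $r_t$ are independent of each other and of $\theta$, and $\theta$ has the complete-data posterior $p(\theta|x)$.

Let $\pi$ be the true posterior of $(\theta,x)$, and let $\mathrm{TV}\in[0,1]$ be its total variation distance from the corresponding marginal of $\tilde\pi$. We call the approximation *$(\delta,B)$-accurate* if

$$
\mathrm{TV}\le1-\delta,\qquad \sum_{j=1}^3\operatorname{var}_{\tilde\pi}(\theta_j)\le B/n. \tag{1}
$$

The first condition allows an error of 99%, for instance. The second holds for $\pi$ itself with high probability when $B$ is large (Lemma S9).

> **Algorithm 1** (one iteration)
> 1. Update $(\theta,x)$ by any Markov kernel that may depend on $r$ and leaves $\tilde\pi(\theta,x|r)$ invariant.
> 2. Draw $r$ from $\tilde\pi(r|x)$.

Step 1 may contain any number of Gibbs, Metropolis–Hastings or overrelaxed moves in any parametrizations, and it need not be reversible. Algorithm 1 thus includes ASIS and the integration sampler of Kim, Shephard and Chib (1998). It also includes BSR, with working parameters that are fixed or are functions of $r$. By the *centered Gibbs sampler* we mean the case where step 1 draws $x$ from $\tilde\pi(x|\theta,r)$ and then $\theta$ from $p(\theta|x)$.

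Let $\bar h_N$ be the average of a function $h$ over $N$ iterations of the stationary chain. The effective sample size and inefficiency factor are

$$
\mathrm{ESS}_N(h)=\frac{\operatorname{var}_{\tilde\pi}(h)}{\operatorname{var}(\bar h_N)},\qquad \mathrm{IF}_N(h)=\frac{N}{\mathrm{ESS}_N(h)}.
$$

The usual inefficiency factor is the limit of $\mathrm{IF}_N$ as $N\to\infty$. Constants $c,C>0$ may depend on the model, the prior and any fixed tolerances. They never depend on $n$, the mixture or the sampler.

## 3. Lower bound on the inefficiency factor

**Theorem 1.** *Fix $\delta,\varepsilon\in(0,1)$ and $B>0$. There is $c>0$ such that, for all large $n$, the following holds on a set of data of probability at least $1-\varepsilon$. For every $(\delta,B)$-accurate mixture approximation, every version of Algorithm 1 and every $N\ge1$,*

$$
\mathrm{IF}_N(\theta_j)\ge c\min(N,\ell_n),\qquad j=1,2,3.
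$$

The bound applies even when step 1 is an exact draw of $(\theta,x)$ given $r$. It also applies to $\mu$, although partial noncentering produces independent draws of $\mu$ in the Gaussian model when the other parameters are known (Tan, 2023).

The proof also shows what happens to the two ingredients of BSR in long series. Let $Q_\theta$ be the prior precision matrix of $x$, $D_r=\operatorname{diag}(s_{r_t}^2)$ and $V=(Q_\theta+D_r^{-1})^{-1}$. Given $(\theta,r)$, the optimal rescaling exponent of Tan (2023) is $a^{\rm opt}=1-\operatorname{tr}(D_r^{-1}V)/n$, and the value zero corresponds to no rescaling.

**Corollary 1.** *For any fixed finite mixture with positive variances, $\mathrm{TV}\to1$ in probability. For any sequence of mixtures with positive variances such that $\mathrm{TV}\to0$ in probability, $\tilde\pi(a^{\rm opt}\le C/\ell_n)\to1$ in probability.*

The mixture must therefore be refined as $n$ grows. If this is done accurately, the optimal scale parametrization tends to the centered one.

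## 4. A mixture that attains the bound

**Theorem 2.** *There are finite normal mixtures $g_n$ with positive variances, depending only on $n$ and $\kappa$, with the following property. For each $\varepsilon>0$ there is $B$, and for each $K\ge1$ there is then $C_K$, such that for all large $n$, with probability at least $1-\varepsilon$:*

1. *The approximation by $g_n$ satisfies $\mathrm{TV}\le n^{-3}$ and is $(1/2,B)$-accurate.*
2. *The centered Gibbs sampler has $\mathrm{ESS}_N(\theta_j)\ge K$ for $j=1,2,3$ at $N=\lceil C_K\ell_n\rceil$.*

Take $\delta=1/2$ and this $B$ in Theorem 1, and fix any $K>1/c$. With probability at least $1-2\varepsilon$, the least number of iterations that gives effective sample size $K$, over all $(1/2,B)$-accurate mixtures and all versions of Algorithm 1, lies between $cK\ell_n$ and $\lceil C_K\ell_n\rceil$. The two bounds match in $n$. We do not quantify the dependence of $C_K$ on $K$.

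To construct $g_n$, we specify the indicator given the error, instead of fitting a density. Put

$$
L=10\log n,\qquad \lambda=\log L,\qquad \tau_1=32L/\lambda^2,\qquad \tau_2=32L,
$$

and let $D(z,u)=U(z)-U(u)-U'(u)(z-u)\ge0$.

> **Algorithm 2** (indicator for an error $z$)
> 1. Choose $i\in\{1,2\}$ with equal probabilities and draw $u\sim\mathcal N(z,1/\tau_i)$.
> 2. If $i=1$ and $u>\lambda/2$, reject. Otherwise accept with probability $\min[1,\exp\{D(z,u)-\tau_i(z-u)^2/2\}]$.
> 3. Return $(i,u)$ on acceptance, and $(0,z)$ on rejection.

Observing a state with added Gaussian noise is the device behind the samplers of Titsias and Papaspiliopoulos (2018) and Lee, Shen and Tian (2021). The acceptance step here replaces $U$ by its tangent at $u$. Apart from a negligible error, $z$ is then normal given an accepted indicator.

Components with $i=1$ have variance of order $1/\ell_n$, the largest that the tail permits. Components with $i=2$ serve the right tail, where the curvature of $U$ makes up for their smaller variance. A rejection holds the state fixed for one iteration. The mixture $g_n$ is a finite rounding of this scheme. We do not bound its number of components, so Theorem 2 counts iterations and not operations.

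## 5. Conclusion

Under the assumptions of Section 1.1, the best auxiliary mixture sampler satisfying (1) needs of order $\ell_n$ iterations to reach a large fixed effective sample size. The cause is the indicators. With exact draws from $\pi(x|\theta)$, the centered sampler needs only $O(1)$ iterations (Section S6).

The growth is very slow, and $\ell_n$ is still about 2 at $n=10^6$. Our constants also depend on $\Theta$. The results are therefore consistent with the gains reported for ASIS and BSR, which are largest at high persistence. They show that, relative to centering with $g_n$, such gains stay bounded as $n$ grows.

The proof of Theorem 1 uses little about $f$. It applies to any error density for which there are $b_n\ge1$ with

$$
b_n^2=o(\log n),\qquad nP(z_t>b_n)\to0,\qquad (\log n)^2P(z_t<-b_n)\to0,
$$

and it then gives the bound with $\ell_n$ replaced by $\log n/b_n^2$.

Our bounds do not cover samplers that also move $(\theta,x)$ with the indicators integrated out, or that add a Metropolis–Hastings correction for the exact likelihood. They also leave open whether a mixture that is accurate only for the marginal posterior of $\theta$ can do better.

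# Supplement

We write $z=y-x$ and take $n$ large throughout. The matrix $Q_\theta$ is tridiagonal, with eigenvalues between $(1-|\phi|)^2/\sigma^2$ and $(1+|\phi|)^2/\sigma^2$. Hence there are constants $q_\pm>0$ with $q_-I\preceq Q_\theta\preceq q_+I$ on $\Theta$. The first two derivatives of $Q_\theta$ in $\theta$ have bounded norms.

If a dot denotes differentiation in one coordinate of $\theta$, and $\beta=\mu Q_\theta\mathbf 1$, the complete-data score is

$$
-\tfrac12x^T\dot Qx+\dot\beta^Tx+\text{(a function of }\theta),\qquad \|\dot\beta\|\le C\sqrt n. \tag{S1}
$$

## S1. A variance bound for Algorithm 1

The first lemma adapts the forward-backward martingale decomposition of Lyons and Zheng (1988). It does not require reversibility.

**Lemma S1.** *Let $h(\theta,x)$ and $\psi(r)$ be square integrable under $\tilde\pi$, and let $\Delta^2=E\operatorname{var}(\psi|\theta,x)$. For every version of Algorithm 1,*

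$$
|\operatorname{cov}(h,\psi)|\le\operatorname{sd}(\bar h_N)\,\{\sqrt N\Delta+\operatorname{sd}(\psi)\}.
$$

*Proof.* Write the stationary chain as $X_1,R_1,X_2,R_2,\dots$, where $X=(\theta,x)$. Both $(X_i,R_i)$ and $(X_{i+1},R_i)$ have law $\tilde\pi$. Let $\psi_i$ be the function $E(\psi|X)$ evaluated at $X_i$, and set

$$
Z_i=\psi(R_i)-\psi_i,\qquad Z_i^*=\psi(R_i)-\psi_{i+1}.
$$

Then $Z_i$ has mean zero given $X_i$ and its past. The future of $X_{i+1}$ is independent of $R_i$ given $X_{i+1}$, so $Z_i^*$ has mean zero given $X_{i+1}$ and its future. Each of the sums $Z=\sum_{i<N}Z_i$ and $Z^*=\sum_{i<N}Z_i^*$ therefore has variance $(N-1)\Delta^2$.

The variable $h_k=h(X_k)$ is uncorrelated with $Z_i$ for $i\ge k$, and with $Z_i^*$ for $i<k$. As $Z_i-Z_i^*=\psi_{i+1}-\psi_i$,

$$
\operatorname{cov}(h_k,Z)=\operatorname{cov}(h_k,\psi_k-\psi_1),\qquad \operatorname{cov}(h_k,Z^*)=\operatorname{cov}(h_k,\psi_k-\psi_N).
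$$

Adding these and averaging over $k$ gives $\operatorname{cov}(\bar h_N,Z+Z^*+\psi_1+\psi_N)=2\operatorname{cov}(h,\psi)$. The Cauchy–Schwarz inequality finishes the proof. ∎

## S2. The complete-data estimator

Let $S(x)=n^{-1}(\sum x_t,\sum x_t^2,\sum_{t<n}x_tx_{t+1})$. Its limit under $\theta$ is

$$
\eta(\theta)=\Big(\mu,\ \mu^2+\frac{\sigma^2}{1-\phi^2},\ \mu^2+\frac{\phi\sigma^2}{1-\phi^2}\Big).
$$

The map $\eta$ is a diffeomorphism onto an open set. Let $\Gamma$ be a smooth compactly supported map that equals $\eta^{-1}$ near $\eta(\Theta)$, and put $\hat\theta=\Gamma(S(x))$.

Let $\Theta_\rho$ consist of the points of $\Theta$ at distance at least $\rho$ from its boundary. With $M_6(x)=n^{-1}\sum x_t^6$, define

$$
\mathcal X(\rho,M)=\{x:S(x)\in\eta(\Theta_\rho),\ M_6(x)\le M\}.
$$

Under the model, this set has probability arbitrarily close to one if $\rho$ is small and $M$ and $n$ are large. By Markov's inequality, the same is true of its $\pi$-probability, for data of probability close to one.

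**Lemma S2.** *Uniformly on $\mathcal X(\rho,M)$, we have $\sqrt n\{E(\theta|x)-\hat\theta\}\to0$ and $n\operatorname{var}(\theta_j|x)\ge c$.*

*Proof.* On this set $S(x)=\eta(\hat\theta)$. Hence

$$
\log p(x|\theta)=n\mathcal L(\theta,\hat\theta)+\mathcal R(\theta,x),\qquad \mathcal L(\theta,\vartheta)=E_\vartheta\log p(x_2|x_1,\theta),
$$

where the boundary terms satisfy $\|\nabla_\theta\mathcal R\|\le C(1+x_1^2+x_n^2)\le Cn^{1/3}$.

The function $\mathcal L(\cdot,\vartheta)$ has its unique maximum at $\vartheta$, with negative definite Hessian. By compactness, $\mathcal L(\vartheta,\vartheta)-\mathcal L(\theta,\vartheta)\ge c\|\theta-\vartheta\|^2$ on $\Theta^2$.

Take any sequence of points $x$ along which $\hat\theta$ converges. The posterior density of $\zeta=\sqrt n(\theta-\hat\theta)$, divided by its value at zero, converges pointwise to a centered Gaussian kernel. It is bounded by $C\exp(-c\|\zeta\|^2+\|\zeta\|)$. Dominated convergence gives convergence of the first two moments, and both claims follow by compactness of $\Theta_\rho$. ∎

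**Lemma S3.** *For each $j$,*

$$
\lim_{\xi\downarrow0}\ \limsup_{n\to\infty}\ E\sup_{u\in\mathbb R}\pi(\sqrt n|\hat\theta_j-u|\le\xi)=0.
$$

*Proof.* Work under the joint law of $(\theta,x,y)$. The delta method gives $\sqrt n(\hat\theta_j-\theta_j)=T_n+o_P(1)$, where $T_n=\sqrt n\,k^T\{S(x)-\eta(\theta)\}$ and $k=\nabla\Gamma_j(\eta(\theta))\ne0$.

Let $\mathcal F$ be generated by $\theta$, $y$, $x_n$ and the states at odd times. Up to an $\mathcal F$-measurable term, $\sqrt nT_n$ is the sum over even $t<n$ of

$$
Y_t=k_1x_t+k_2x_t^2+k_3x_t(x_{t-1}+x_{t+1}).
$$

These terms are independent given $\mathcal F$. The conditional law of $x_t$ has a density that depends only on $(\theta,y_t,x_{t-1},x_{t+1})$, and $Y_t$ is almost surely a nonconstant polynomial in $x_t$. By the ergodic theorem given $\theta$, $n^{-1}\sum\operatorname{var}(Y_t|\mathcal F)$ converges to some $\varsigma^2(\theta)>0$. The conditional third absolute moments sum to $O_P(n)$. The Berry–Esseen theorem now yields

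$$
\sup_uP(|T_n-u|\le2\xi\mid\mathcal F)\le\min\{1,2\xi/\varsigma(\theta)\}+o_P(1).
$$

As $\theta$ and $y$ are $\mathcal F$-measurable, the upper limit in the statement is at most $E\min\{1,2\xi/\varsigma(\theta)\}$. This tends to zero with $\xi$. ∎

## S3. Variances of the components in use

Let $b=6\log\log n$ and $k_n=n/(\log n)^2$, and define

$$
A=\{x:\ \max_tz_t\le b,\ \ \#\{t:z_t<-b\}\le k_n\}.
$$

Under the model, $P(z_t>b)\le2\exp\{-(\log n)^6/2\}$ and $P(z_t<-b)\le C(\log n)^{-3}$. Hence $\pi(A)\to1$ in probability.

Put

$$
v_t=(q_++s_{r_t}^{-2})^{-1},\qquad \bar v=\frac{4b^2}{\log n}=\frac{144}{\ell_n},\qquad W(r)=\#\{t:v_t>\bar v\}.
$$

Given $(\theta,r)$, the vector $x$ is Gaussian with covariance

$$
V\preceq(q_+/q_-)\operatorname{diag}(v_t)\preceq q_-^{-1}I. \tag{S2}
$$

The variance of $x_t$ given the other states as well is at least $v_t$. Zero component variances are included by taking limits.

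**Lemma S4.** *For all data and all mixtures, $\tilde\pi(x\in A,\ W>16k_n)\le1/k_n$.*

*Proof.* Fix $(\theta,r)$ with $W>16k_n$. Among either the odd or the even times, more than $8k_n$ have $v_t>\bar v$. Condition on the states at times of the other parity. The selected errors $z_t$ are then independent normals with variances above $\bar v$.

Suppose at least $4k_n$ of them have mean at least $-b$. Each of these exceeds $b$ with probability at least $1-\Phi(\sqrt{\log n})\ge n^{-2/3}$, where $\Phi$ is the standard normal distribution function. The probability of $A$ is then at most $(1-n^{-2/3})^{4k_n}\le1/k_n$.

Otherwise, some number $J\ge4k_n$ of them have mean below $-b$. The number of these that fall below $-b$ has mean at least $J/2$ and variance at most $J/4$. By Chebyshev's inequality, it is at most $k_n$ with probability at most $4/J\le1/k_n$. ∎

*Proof of Corollary 1.* For a fixed finite mixture with positive variances, $W=n$ once $n$ is large. Then $\tilde\pi(A)\to0$ while $\pi(A)\to1$.

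If instead $\mathrm{TV}\to0$, Lemma S4 gives $\tilde\pi(W\le16k_n)\to1$. On this event, (S2) gives $a^{\rm opt}=\operatorname{tr}(Q_\theta V)/n\le C(\bar v+W/n)\le C/\ell_n$. ∎

## S4. Proof of Theorem 1

We build a bounded statistic that is correlated with $\theta_j$, and is almost determined by $x$ and also by $r$.

By Sections S2 and S3, we can fix $\rho,M,\xi>0$ so that, for data of probability at least $1-\varepsilon$, the set

$$
\mathcal T_u=A\cap\mathcal X(2\rho,M)\cap\{\sqrt n|\hat\theta_j-u|>\xi\}
$$

has $\pi(\mathcal T_u)\ge1-\delta/2$ for all $u$ and $j$. Fix such data. From now on, all expectations are under $\tilde\pi$. By (1) and Lemma S4,

$$
\tilde\pi(x\in\mathcal T_u,\ W\le16k_n)\ge\delta/4\quad\text{for all }u. \tag{S3}
$$

Let $\chi(x)\in[0,1]$ be a fixed smooth function of $(S(x),M_6(x))$ that equals one on $\mathcal X(2\rho,M)$ and vanishes outside $\mathcal X=\mathcal X(\rho,2M)$. Let $\omega(r)$ equal one for $W\le16k_n$ and zero for $W\ge32k_n$, and be linear in $W$ in between. Define

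$$
F(x)=\chi(x)\tanh\{\sqrt n(\hat\theta_j-u)\},\qquad H=\omega(r)F(x).
$$

By the intermediate value theorem, we can choose $u$ so that $EH=0$.

*Covariance with $\theta_j$.* Since $\theta$ has law $p(\theta|x)$ given $(x,r)$, Lemma S2 and (S3) give

$$
\begin{aligned}
\sqrt n\operatorname{cov}(\theta_j,H)&=E\{\sqrt n(\hat\theta_j-u)H\}+o(1)\\
&\ge\tfrac\delta4\,\xi\tanh\xi-o(1).
\end{aligned}\tag{S4}
$$

Here we used $(\hat\theta_j-u)H\ge0$.

*Variation given $r$.* Fix $r$ with $W\le32k_n$. The gradient of $F$ vanishes outside $\mathcal X$. On $\mathcal X$, with $x_0=x_{n+1}=0$,

$$
|\partial_tF|\le Cn^{-1/2}(1+|x_{t-1}|+|x_t|+|x_{t+1}|)+Cn^{-1}|x_t|^5.
$$

We split the times according to whether $v_t\le\bar v$, and apply Cauchy–Schwarz to the remaining $W$ times. By (S2) and $M_6\le2M$,

$$
\nabla F^TV\nabla F\le C(\bar v+\sqrt{W/n}+n^{-1/3})\le C\bar v \tag{S5}
$$

for all $x$ and $\theta$. The Gaussian Poincaré inequality gives $\operatorname{var}(F|\theta,r)\le C\bar v$.

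The derivative of $E(F|\theta,r)$ in a coordinate of $\theta$ is the conditional covariance of $F$ with the score (S1). With $x'=x-E(x|\theta,r)$, Gaussian integration by parts shows that it equals

$$
E\big[\nabla F^TV\{\dot\beta-\dot Q(x-x'/2)\}\ \big|\ \theta,r\big].
$$

We have $\|x\|\le C\sqrt n$ wherever $\nabla F\ne0$, and $E(\|x'\|^2|\theta,r)\le n/q_-$. By (S2) and (S5), the derivative is at most $C\sqrt{n\bar v}$ in absolute value. As $\Theta$ is convex,

$$
\operatorname{var}(F|r)\le C\bar v+Cn\bar v\sum_{i=1}^3\operatorname{var}(\theta_i|r).
$$

Multiplying by $\omega^2$, averaging and using (1) gives $E\operatorname{var}(H|r)\le C\bar v$.

*Variation given $(\theta,x)$.* Given $(\theta,x)$, the count $W$ is a sum of $n$ independent Bernoulli variables. Hence $\operatorname{var}(H|\theta,x)\le n/(16k_n)^2\le\bar v$.

Now let $\psi=E(H|r)$, so that $|\psi|\le1$. In $L^2$ norm,

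$$
\Delta\le\|\psi-H\|+\|H-E(H|\theta,x)\|\le C\sqrt{\bar v}.
$$

Also, by (S4) and (1),

$$
\operatorname{cov}(\theta_j,\psi)\ge\operatorname{cov}(\theta_j,H)-C\sqrt{B\bar v/n}\ge cn^{-1/2}.
$$

Lemma S1 with $h=\theta_j$ gives $\operatorname{var}(\bar h_N)\ge cn^{-1}\min(1,\ell_n/N)$. Multiplying by $N$ and dividing by $\operatorname{var}(\theta_j)\le B/n$ proves the theorem. ∎

## S5. Construction of the mixture

Write $d=z-u$. For $i=2$, and for $i=1$ with $u\le\lambda/2$, Algorithm 2 returns $(i,u)$ with density

$$
\begin{aligned}
p_i(u|z)&=\tfrac12\sqrt{\tau_i/2\pi}\,\exp[-\tau_id^2+\min\{D(z,u),\tau_id^2/2\}]\\
&\ge2^{-3/2}\,\mathcal N(u;z,1/(2\tau_i)).
\end{aligned}\tag{S6}
$$

**Lemma S5.** *There is a finite normal mixture $g_n$ with positive variances, and a randomized function $r$ of the output of Algorithm 2, with the following property. If $z\sim f$, then $(z,r)$ is within $Cn^{-5}$ in total variation of a draw from $g_n$ together with its component label.*

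*Proof.* Start from the joint law of $z$ and the output, and delete the part with $i=2$ and $u>\lambda+1$. Its mass is at most

$$
P(z>\lambda)+P\{\mathcal N(0,1/\tau_2)>1\}\le Ce^{-L/2}=Cn^{-5}.
$$

Next, replace the minimum in (S6) by $D(z,u)$. The joint density of $(z,i,u)$ becomes

$$
\tfrac12\sqrt{\tau_i/2\pi}\;f(u)\exp\{-U'(u)d-\tau_id^2\},
$$

so $z$ is exactly normal given $(i,u)$, with variance $1/(2\tau_i)$.

Since $D(z,u)\le e^{\max(z,u)}d^2/2$, this replacement matters only where $\max(z,u)>\log\tau_i$. We have $\log\tau_1\ge3\lambda/4$ and $\log\tau_2\ge\lambda+2$. It therefore matters only where $d>d_i$, with $d_1=\lambda/4$ and $d_2=1$. As $U'\ge-1$, $\tau_id_i\ge4$ and $\tau_id_i^2\ge2L$, the added mass is at most

$$
\sum_{i=1}^2\sqrt{\tau_i}\int_{d_i}^\infty e^{s-\tau_is^2}\,ds\le Ce^{-L}.
$$

It remains to make the mixture finite. For each $i$, restrict $u$ to a compact interval that carries all but $n^{-5}$ of the modified mass. Cut this interval into cells so short that the normal laws within a cell differ by at most $n^{-5}$ in total variation, and choose one law per cell. Let $r$ record $i$ and the cell. Accepted outputs outside the cells receive one extra label, which has probability $O(n^{-5})$ and gets weight zero in $g_n$.

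On rejection, $z$ has a subprobability density $f_0$. Choose a finite positive combination $g_0$ of normal densities with $\|f_0-g_0\|_1\le n^{-5}$. Replace the output $(0,z)$ by a label drawn from the component probabilities of $g_0$ given $z$.

Finally, combine the cell components with $g_0$ and normalize. Each step changes the joint law by $O(n^{-5})$. ∎

Let $\pi^*$ be the law obtained by drawing $(\theta,x)$ from $\pi$, and then each $r_t$ from $z_t$ as in Lemma S5. Let $\tilde\pi$ be the augmented posterior for $g_n$. The two corresponding joint laws of $(\theta,x,r,y)$ differ by at most $Cn^{-4}$.

We use twice the following elementary fact. If two joint laws are at total variation distance $\epsilon$, then their conditional laws given one block are at mean distance at most $2\epsilon$, under either marginal. Conditioning on $y$ and using Markov's inequality gives

$$
\|\pi^*-\tilde\pi\|_{\rm TV}\le n^{-3}\quad\text{with probability }1-O(1/n). \tag{S7}
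$$

## S6. Poincaré inequalities and proof of Theorem 2

A density is *$\gamma$-log-concave* if its product with $e^{\gamma\|z\|^2/2}$ is log-concave. Such a density satisfies $\operatorname{var}(h)\le\gamma^{-1}E\|\nabla h\|^2$ (Brascamp and Lieb, 1976). The next lemma is a form of Theorem 4 of Chen et al. (2022), and we include a short proof.

**Lemma S6.** *If $z$ is $\gamma$-log-concave and $u|z\sim\mathcal N(z,\tau^{-1}I)$, then $\operatorname{var}h(z)\le(1+\tau/\gamma)E\operatorname{var}(h|u)$.*

*Proof.* As an independent sum, $u$ has Poincaré constant at most $1/\gamma+1/\tau$. We have $\nabla_uE(h|u)=\tau\operatorname{cov}(h,z|u)$, and $z|u$ is $(\gamma+\tau)$-log-concave. Hence

$$
\|\nabla_uE(h|u)\|^2\le\tau^2\operatorname{var}(h|u)/(\gamma+\tau).
$$

It follows that $\operatorname{var}E(h|u)\le(\tau/\gamma)E\operatorname{var}(h|u)$. ∎

**Lemma S7.** *Let $z$ have density $\nu(z)\propto f(z)\exp(-q_+z^2+sz)$, and let $r$ be drawn from $z$ as in Lemma S5. Uniformly in $s\in\mathbb R$,*

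$$
\operatorname{var}h(z)\le C\ell_n\,E\operatorname{var}(h|r).
$$

*Proof.* Passing to a randomized function of $r$ can only increase the right side, so we may take $r$ to be the output of Algorithm 2. Let $I_1=(-\infty,\lambda/2]$ and $I_2=[\lambda/2-1,\infty)$, and define

$$
\mathcal V_i=\inf_a\int_{I_i}(h-a)^2d\nu,\qquad \mathcal E_i(u)=\inf_a\int_{I_i}(h-a)^2\,\mathcal N(u;z,1/(2\tau_i))\,\nu(dz).
$$

The restriction of $\nu$ to $I_1$ is $2q_+$-log-concave, and its restriction to $I_2$ is $(\kappa\sqrt L/e)$-log-concave. Both $\tau_1$ and $\tau_2/\sqrt L$ are $O(\ell_n)$. Lemma S6 therefore gives $\mathcal V_i\le C\ell_n\int_{\mathbb R}\mathcal E_i$.

If $u,z\le\lambda/2$, then $z$ is at least as close to $u$ as to $\lambda-u$. Thus $\mathcal E_1(\lambda-u)\le\mathcal E_1(u)$, and at least half of $\int_{\mathbb R}\mathcal E_1$ comes from $u\le\lambda/2$. By (S6),

$$
\mathcal V_1+\mathcal V_2\le C\ell_n\,E\operatorname{var}(h|r).
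$$

It remains to join the two half-lines. Let $O=I_1\cap I_2$, with midpoint $z_0$. If $\nu'(z_0)\le0$, then $2q_+$-log-concavity gives $\nu(z+1/2)\le e^{-q_+/4}\nu(z)$ for $z\ge z_0$. Integrating over $z\ge z_0$ yields $\nu(I_2)\le C\nu(O)$. If $\nu'(z_0)\ge0$, the same argument gives $\nu(I_1)\le C\nu(O)$.

Let $h_i$ be the mean of $h$ on $I_i$. Integration over $O$ gives $\nu(O)(h_1-h_2)^2\le2(\mathcal V_1+\mathcal V_2)$. Centering $h$ at $h_1$ or at $h_2$ then gives

$$
\operatorname{var}(h)\le\mathcal V_1+\mathcal V_2+\min_i\nu(I_i)\,(h_1-h_2)^2\le C(\mathcal V_1+\mathcal V_2).\qquad∎
$$

To pass from one state to $n$ dependent states, we use a Gaussian decoupling of the kind employed by Bauerschmidt and Bodineau (2019).

**Lemma S8.** *For all $y$, $\theta$ and $h(x)$, under $\pi^*$,*

$$
\operatorname{var}(h|\theta)\le C\ell_n\,E\{\operatorname{var}(h|\theta,r)\mid\theta\}.
$$

*Proof.* Fix $\theta$. Draw $x^\circ\sim\mathcal N(x,(2q_+I-Q_\theta)^{-1})$, independently of $r$ given $x$. This is a noisier observation of $x$ than one with covariance $(2q_+)^{-1}I$. Since $\pi(x|\theta)$ is $q_-$-log-concave, Lemma S6 gives $\operatorname{var}(h)\le CE\operatorname{var}(h|x^\circ)$.

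Given $x^\circ$, the pairs $(z_t,r_t)$ are independent, and each is of the form in Lemma S7. That lemma bounds the squared maximal correlation of each pair by $1-1/(C\ell_n)$. For independent pairs, the maximal correlation between the two vectors equals the largest maximal correlation of a pair (Witsenhausen, 1975). Therefore

$$
E\operatorname{var}(h|x^\circ)\le C\ell_nE\operatorname{var}(h|x^\circ,r)\le C\ell_nE\operatorname{var}(h|r).\qquad∎
$$

The marginal posterior of $\theta$ is not known to be log-concave, so we use a weak Poincaré inequality for it. See Andrieu et al. (2022) for such inequalities in Markov chain Monte Carlo.

**Lemma S9.** *There is an estimator $\tilde\theta(y)\in\Theta$ with the following property. For each $\varepsilon>0$ there are constants $B_0$ and $C_R$, $R\ge1$, such that with probability at least $1-\varepsilon$ we have $n^2E_\pi\|\theta-\tilde\theta\|^4\le B_0$ and*

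$$
\operatorname{var}_\pi(h)\le C_R\,E_\pi\operatorname{var}(h|\theta)+4B_0/R^4
$$

*for every $R\ge1$ and every $h(x)$ with $|h|\le1$.*

*Proof.* The statistic $\tilde S=S(y-\mathbf 1Ez_1)-(0,\operatorname{var}z_1,0)$ satisfies $E\|\tilde S-\eta(\theta)\|^4\le Cn^{-2}$. Indeed, up to a bias of $O(1/n)$, $n\{\tilde S-\eta(\theta)\}$ is a sum of centered Gaussian linear and quadratic forms with bounded coefficients, cross terms between states and centered errors, and sums of 1-dependent variables. Each has fourth moment $O(n^2)$.

Let $\tilde\theta$ be the projection of $\Gamma(\tilde S)$ onto $\Theta$. As $\Gamma$ is Lipschitz, $E\|\tilde\theta-\theta\|^4\le Cn^{-2}$. The first claim follows from Markov's inequality. We may also assume that $\|y\|^2\le Cn$.

Let $x^*$ be the mode of $\pi(x|\theta)$. Since $U$ is minimized at zero, comparing $x^*$ with $x=y$ gives $\|x^*\|^2\le Cn$. Strong log-concavity and integration by parts give $E_\pi(\|x-x^*\|^2|\theta)\le n/q_-$. Hence $E_\pi(\|x\|^2|\theta)\le Cn$ on $\Theta$.

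By the Brascamp–Lieb inequality, the score (S1) has variance at most $Cn$ under $\pi(x|\theta)$. Let $l(\theta)=\log p(y|\theta)$. Its Hessian is the conditional mean of the complete-data Hessian plus the conditional covariance of the score. It follows that, on $\Theta$,

$$
\|\nabla^2l\|\le Cn,\qquad \|\nabla_\theta E_\pi(h|\theta)\|^2\le Cn\operatorname{var}_\pi(h|\theta). \tag{S8}
$$

At the true parameter, $E\|\nabla l\|^2$ is at most the trace of the complete-data information, which is $O(n)$. Together with (S8) and the rate of $\tilde\theta$, this allows us to assume further that $\|\nabla l(\tilde\theta)\|\le C\sqrt n$.

Now consider the convex set $\mathcal B=\{\theta\in\Theta:\|\theta-\tilde\theta\|\le R/\sqrt n\}$. On it, the posterior density varies by a factor that is bounded in terms of $R$ alone. The uniform law on a convex set has Poincaré constant at most its squared diameter (Payne and Weinberger, 1960; Bebendorf, 2003). Hence

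$$
\operatorname{var}_\pi E(h|\theta)\le C_Rn^{-1}E_\pi\|\nabla_\theta E(h|\theta)\|^2+4\pi(\mathcal B^c).
$$

Apply (S8) and $\pi(\mathcal B^c)\le B_0/R^4$, and add $E_\pi\operatorname{var}(h|\theta)$ to both sides. ∎

*Proof of Theorem 2.* Fix data for which (S7) and Lemma S9 hold and $\pi\{\mathcal X(\rho,M)\}\ge1/2$. With suitable constants, such data have probability at least $1-\varepsilon$. Part 1 follows from (S7), Lemma S9 and the boundedness of $\Theta$. By Lemma S2, we also have $n\operatorname{var}_\pi(\theta_j)\ge c$.

Since $\theta$ and $r$ are independent given $x$, the centered Gibbs sampler is a two-block Gibbs sampler with blocks $x$ and $(\theta,r)$. We first analyze it with target $\pi^*$. Its $x$-chain has a positive semidefinite self-adjoint transition operator $P$, with

$$
\langle h,(I-P)h\rangle=E\operatorname{var}(h|\theta,r)
$$

(Liu, Wong and Kong, 1994).

Let $|h|\le1$. The spectral theorem gives $\langle P^kh,(I-P)P^kh\rangle\le1/(2k+1)$. Applying Lemmas S8 and S9 to $P^kh$ yields

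$$
\operatorname{var}(P^kh)\le\frac{C_R\ell_n}{2k+1}+\frac{4B_0}{R^4}. \tag{S9}
$$

For a function $h_0(\theta)$ with $|h_0|\le1$, put $h=E(h_0|x)$. The autocovariance of $h_0$ at lag $k+1$ is $\operatorname{cov}(h,P^kh)\le\operatorname{sd}(P^kh)$.

Given $\epsilon>0$, choose $R$ large and then $k_0$ a large multiple of $\ell_n$. By (S9), all autocovariances beyond lag $k_0$ are then at most $\epsilon/2$. The average of $h_0$ over $N$ iterations has variance at most $(2k_0+1)/N+\epsilon/2$. This is at most $\epsilon$ for $N=\lceil C\ell_n\rceil$ with $C$ large enough.

Now truncate $\sqrt n(\theta_j-\tilde\theta_j)$ at $\pm T$. The remainder has $L^2$ norm at most $\sqrt{B_0}/T$. The average $\bar\theta_{j,N}$ therefore satisfies

$$
\sqrt n\operatorname{sd}(\bar\theta_{j,N})\le T\sqrt\epsilon+\sqrt{B_0}/T.
$$

Choosing $T$ large and then $\epsilon$ small gives $\mathrm{ESS}_N(\theta_j)\ge2K$ for the $\pi^*$-chain, at $N=\lceil C_K\ell_n\rceil$.

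Finally, we transfer this bound to $\tilde\pi$, in the spirit of Proposition 2.2 of Ascolani and Zanella (2024). By (S7) and the fact stated before it, each conditional draw of the stationary $\pi^*$-chain can be matched by the $\tilde\pi$-chain, except with probability $2n^{-3}$. The two chains can thus be coupled to agree for $N$ iterations, except with probability $(4N+1)n^{-3}$. As $\Theta$ is bounded, both $\operatorname{var}(\bar\theta_{j,N})$ and $\operatorname{var}(\theta_j)$ change by $o(1/n)$. Part 2 follows. ∎

If $r$ is omitted, Lemma S8 is not needed and (S9) holds with $\ell_n$ replaced by one. This proves the statement in Section 5 about exact draws from $\pi(x|\theta)$.
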